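# Algorithms with Bounded Errors Must Disagree to Reduce Bertrand Competition in Personalized Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Jo, Creel, Wilson and Raghavan showed that correlated predictions of willingness to pay can soften competition between firms that choose between two fixed prices. We determine how far this effect extends when $n$ firms may charge any price, valuations have finite mean, and firms may hold arbitrary private information. *(1)* If consumers buy from the cheapest firm, multiplicative prediction errors are bounded, and predictions agree within a factor $e^{(n-1)/e}$, then every equilibrium has zero profit. For a duopoly this factor is $e^{1/e}\approx1.445$. *(2)* The constant is sharp. For any larger factor, some market with heavy-tailed valuations has an equilibrium in which every consumer pays her full valuation. *(3)* When the predictions and the true valuation must all lie within the factor, the threshold for positive profit is unchanged, and the threshold for full surplus extraction is $e^{n-1}$. We also prove approximate versions of (1) and (2) that allow bounded valuations, occasional large errors, and a few consumers who do not compare prices.

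## 1 Introduction

A firm that personalizes prices cares about its rivals' prediction errors as well as its own. Jo et al. (2025) study this in a duopoly where each firm offers either a list price or a fixed discount. Among equilibria in which firms follow their algorithms, more correlation between errors lowers consumer welfare. When consumers are sufficiently price sensitive, firms also prefer a correlated model to a slightly more accurate independent one.

These results leave the reach of the mechanism open. With only two prices, undercutting a rival requires a large discount. Can correlated errors protect profits when a firm can undercut by a cent? If so, how large must the errors be?

**Errors as a barrier to undercutting.** Suppose two firms face a consumer whose valuation satisfies $\Pr(V>x)=x^{-2}$ for $x\ge1$. A hidden coin selects one firm, whose algorithm reports $V$. The other algorithm reports $Ve^u$, where $u$ is a standard exponential variable.

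Consider a firm that sees the report $y$, and let $\pi$ be the posterior probability that the report is exact. Bayes' rule gives $\Pr(V\ge x\mid y)=\pi y/x$ for $1\le x\le y$. No price earns more than $\pi y$, so charging the report is an equilibrium. The goods are identical, yet every consumer pays exactly $V$.

This example uses large errors, on which the algorithms disagree. We find exactly how much disagreement is needed.

**Our contributions.** We consider $n\ge2$ firms, unrestricted prices, and valuations with finite mean. When consumers always compare prices and multiplicative errors are bounded, predictions that agree within a factor $e^{(n-1)/e}$ force zero profit (Theorem 4.1). This holds however large the shared error is and whatever else the firms know. For every larger factor we construct a heavy-tailed market with full surplus extraction (Theorem 4.2). The two theorems also give the exact trade-off between disagreement and a moment condition on unbounded errors.

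We then find the accuracy thresholds for positive profit and for full extraction (Theorem 4.3). A special case answers a question of Xu et al. (2026) about unbounded valuations (Corollary 4.4). Finally, Section 5 shows that the threshold $e^{(n-1)/e}$ governs worst-case profit with bounded valuations, once we allow rare large errors and a small share of consumers who do not compare prices.

## 2 Related Work

**Homogeneity and monoculture.** Kleinberg and Raghavan (2021) and Bommasani et al. (2022) study the costs of shared algorithms. We take our question and our consumer model from Jo et al. (2025). Their theorems concern a fixed two-price menu, and ours do not contradict them.

**Information in Bertrand competition.** Jann and Schottmüller (2015) show that correlated equilibria of the homogeneous-good Bertrand game are competitive. The closest result to ours is by Xu et al. (2026). They prove zero profit under every private segmentation when valuations are bounded, and ask whether unbounded valuations permit a folk theorem. The folk theorem of Baye and Morgan (1999) uses unbounded monopoly profit, whereas total surplus is finite in all our markets. Positive profits also arise under coarse correlated equilibrium, a weaker solution concept (Maiti et al., 2026), and with list prices and unequal profiling technologies (Belleflamme et al., 2020).

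**Information design.** Our examples use two existing ideas. Bergemann et al. (2015) build segments in which a seller is indifferent among many prices. Elliott et al. (2026) obtain full extraction with differentiated products by pooling a firm's own customers with its rivals' customers. We carry out this pooling for identical goods, under a constraint on how far predictions can differ.

Our profit bounds use deviations related to the uniform price cuts of Bergemann et al. (2021) and the randomized bids of Syrgkanis and Tardos (2013). The constant $1/e$ arises as it does in the oscillation theory of delay differential equations (Győri and Ladas, 1991). Our proofs do not rely on results from these works.

## 3 Model

There are $n\ge2$ firms selling identical goods at zero cost. We write $k=n-1$. A consumer has unit demand and valuation $V>0$, with $\mathbb E V<\infty$. Firms simultaneously choose prices $p_i\in[0,\infty)$.

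**Consumer behavior.** With probability $1-\kappa$, the consumer buys at the lowest price if it is at most $V$, breaking ties uniformly. With probability $\kappa$, she visits the firms in uniformly random order and accepts the first price that is at most $V$. This choice is independent of everything else. For $n=2$, this is the consumer of Jo et al. with their parameter $\sigma=\kappa/2$. The case $\kappa=0$ is Bertrand competition.

**Firms' information.** A *market* is a joint distribution of $V$ and private signals $S_1,\dots,S_n$, which include any private randomization. Firm $i$'s *prediction* $\hat V_i>0$ is a function of $S_i$. The signal may contain more, such as a recommended discount. We say that the predictions

- are **$\gamma$-homogeneous** if $\max_i\hat V_i\le e^\gamma\min_i\hat V_i$ almost surely;
- are **$\beta$-accurate** if $V\le\hat V_i\le e^\beta V$ almost surely for all $i$;
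- have **tail order $\lambda$** if $\mathbb E[V(V/\hat V_1)^\lambda]<\infty$.

The one-sided form of accuracy is a normalization. Predictions within a factor $e^{\beta/2}$ of $V$ in either direction become $\beta$-accurate after rescaling. Predictions that are $\beta$-accurate are also $\beta$-homogeneous and have every tail order $\lambda>0$.

**Equilibrium concept.** We consider all Bayes Nash equilibria (BNE), with no symmetry requirement. The *profit share* $\Pi\in[0,1]$ is expected industry profit divided by $\mathbb EV$. *Full extraction* means $\Pi=1$.

| Parameter | Interpretation |
|---|---|
| $k=n-1$ | Number of rivals of each firm |
| $\kappa\in[0,1]$ | Share of consumers who do not compare prices |
| $\gamma\ge0$ | Bound on log disagreement between predictions |
| $\beta\ge0$ | Bound on log prediction error |
| $\lambda>0$ | Moment condition on underestimates |

## 4 Main Results

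For $0\le\gamma\le k/e$, let $\lambda^*(\gamma)$ be the smallest positive solution of
$$e^{\lambda\gamma}=k\lambda .$$
It rises from $1/k$ at $\gamma=0$ to $e/k$ at $\gamma=k/e$. For $\gamma>k/e$ there is no solution, and we set $\lambda^*(\gamma)=\infty$. Proofs are in Appendix A.

**(1) Algorithms that nearly agree cannot protect profits.**

**Theorem 4.1.** *Let $\kappa=0$ and $\gamma\le k/e$. If predictions are $\gamma$-homogeneous and have tail order $\lambda^*(\gamma)$, then every BNE has zero profit. In particular, this holds for $\gamma$-homogeneous predictions that are $\beta$-accurate for some finite $\beta$.*

Each sale leaves $k$ rivals who would like to undercut it. A rival refrains only because the same signal sometimes wins a sale, on which a price cut would lose money. Let $m(x)$ be the revenue from sales at a log discount of less than $x$ from the lowest prediction. Balancing the gains and losses from undercutting gives
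$$k\,m(x)\le\int_{-\infty}^{x+\gamma}m(z)\,dz.$$
When $\gamma\le k/e$, the tail condition leaves only the solution $m=0$.

**(2) Any further disagreement can support full extraction.**

**Theorem 4.2.** *Let $\gamma\ge0$ and $0<\lambda<\lambda^*(\gamma)$. There is a market with $\gamma$-homogeneous predictions of tail order $\lambda$, and a strategy profile with full extraction that is a BNE for every $\kappa$.*

*If $\gamma>k/e$, the predictions can also be taken $\beta$-accurate for some finite $\beta$. The correlation coefficient between any two log errors $\ln(\hat V_i/V)$ can be made arbitrarily close to $1$, at the cost of increasing $\beta$.*

Both hypotheses of Theorem 4.1 are therefore sharp. In these examples, each firm's signal also specifies a private discount from its prediction.

Dependence between prices is essential to full extraction at $\kappa=0$. If prices were i.i.d. given $V$, their minimum could equal $V$ almost surely only if every price did. Any firm would then gain by undercutting.

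**(3) There are two sharp accuracy thresholds.** Jo et al. show that firms may give up a small amount of accuracy in return for correlation. With free prices, the sacrifice has a minimum size.

**Theorem 4.3.** *Let $\kappa=0$, and consider markets with $\gamma$-accurate predictions.*

*(a) If $\gamma\le k/e$, every BNE of every such market has $\Pi=0$.*

*(b) If $k/e<\gamma<k$, some such market has a BNE with $\Pi>0$, and every BNE of every such market satisfies*
$$\Pi\le\frac{k}{\gamma+e^{k-\gamma}-1}<1 .$$

*(c) If $\gamma>k$, some such market has a BNE with full extraction, in which each firm observes only its prediction and charges it. This profile is a BNE for every $\kappa$.*

For a duopoly, predictions that are always within a factor $1.20$ of the truth, in either direction, force zero profit. A factor of $1.21$ permits positive profit, and a factor of $1.65$ permits full extraction.

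Constant predictions are $0$-homogeneous and impose no restriction on the signals. This gives the following answer to the question of Xu et al.

**Corollary 4.4.** *Let $\kappa=0$. If $\mathbb E[V^{n/(n-1)}]<\infty$, every BNE has zero profit, whatever the signals. If $\Pr(V>x)=x^{-\alpha}$ for $x\ge1$ and $1<\alpha\le n/(n-1)$, then every $\Pi\in[0,1]$ arises in a BNE for suitable signals.*

## 5 Imperfect Competition and Occasional Errors

The examples above use unbounded valuations. This is unavoidable in exact equilibrium at $\kappa=0$. We now show that the same threshold appears with bounded valuations once the model is slightly relaxed.

### 5.1 Model

A market is **$(\gamma,\beta,\varepsilon)$-regular** if predictions are $\gamma$-homogeneous and $\beta$-accurate outside an event $B$ with $\mathbb E[V\mathbf 1_B]\le\varepsilon\,\mathbb EV$. A strategy profile is an **$\varepsilon$-equilibrium** if no firm can raise its expected profit by more than $\varepsilon\,\mathbb EV$.

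### 5.2 Results

Below the threshold, profit is small uniformly over valuation distributions.

**Theorem 5.1.** *Let $0\le\gamma<k/e$ and $\lambda^*(\gamma)<\lambda\le e/k$. There is a constant $C=C(n,\gamma,\beta,\lambda)$ such that every $\varepsilon$-equilibrium of every $(\gamma,\beta,\varepsilon)$-regular market satisfies*
$$\Pi\le C(\kappa+\varepsilon)^{1/(1+\lambda)} .$$
*For $\gamma>0$, the limiting exponent $1/(1+\lambda^*(\gamma))$ of $\varepsilon$ is optimal. Specifically, for each $0<a<\lambda^*(\gamma)$, there are $(\gamma,\gamma,\varepsilon)$-regular markets with $\kappa=0$ and $\varepsilon\to0$ that have exact BNE with $\Pi=\Omega(\varepsilon^{1/(1+a)})$.*

Above the threshold, no such bound holds.

**Theorem 5.2.** *Let $\gamma>k/e$. There is a finite $\beta$ such that, for every $\kappa\in(0,1)$ and $\varepsilon>0$, some $(\gamma,\beta,\varepsilon)$-regular market with bounded valuations has an exact BNE with $\Pi\ge1-\varepsilon$. If $\gamma>k$, one can take $\beta=\gamma$.*

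The bound on valuations in Theorem 5.2 depends on $\kappa$ and $\varepsilon$. The zero-profit theorem for bounded valuations thus has no approximate version that is uniform over markets. Theorem 5.1 supplies one by restricting the algorithms.

## 6 Discussion

**The effect of homogeneity depends on the price menu.** With two fixed prices, agreement protects firms from being undercut. With free prices and price-sensitive consumers, close agreement lets a firm locate its rival's price well enough to undercut it. Errors that protect profits must leave each firm unsure whether it is the one that will make the sale.

**A high correlation coefficient does not determine the outcome.** At $\kappa=0$, identical bounded errors force zero profit. Bounded errors with correlation arbitrarily close to one can support full extraction.

Our results have limits. The examples are worst cases with heavy or truncated heavy tails, and we do not model how firms select algorithms or equilibria. We have not found the exact maximal share in Theorem 4.3(b), and we do not treat the endpoint $\gamma=k$.

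### 6.1 Legal Implications

Jo et al. propose that deliberately adopting a weaker or more correlated model could count as evidence of collusion. Where prices are flexible, our results suggest also examining how algorithms disagree. In Theorem 4.3(c), a common vendor can divide the market by giving one firm an accurate estimate and the others inflated ones, and no firm gains by ignoring its estimate. Conversely, Theorem 5.1 turns bounds on error and disagreement into a bound on profit. That bound concerns one-shot incentives and does not exclude collusion enforced by future punishment.

## Appendix A: Proofs

### A.1 Undercutting and Proof of Theorem 4.1

Let $P=\min_ip_i$, $A=\{0<P\le V\}$ and $R=P\mathbf 1_A$. On $A$, let $\chi_i$ be firm $i$'s share of the sale when $\kappa=0$, so that $\sum_i\chi_i=1$. Also set
$$q_i=\ln(P/\hat V_i),\qquad q=\max_iq_i .$$
Off $A$, we set $\chi_i=0$ and interpret expressions multiplied by $R$ as zero. Firm $i$'s Bertrand profit is $\mathbb E[R\chi_i]$.

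Fix $t\in\mathbb R$ and a starting price $\tilde p_i$ that is a function of $S_i$. Put $L_i=(\ln(\tilde p_i/\hat V_i)-t)_+$. When $L_i>0$, the *cut* is the random price $\tilde p_ie^{-w}$, where $w$ has density $1/(1+L_i)$ on $(0,L_i)$ and an atom of mass $1/(1+L_i)$ at $L_i$.

**Lemma A.1.** *On $A\cap\{q_i>t\}\cap\{P\le\tilde p_i\}$, we have $L_i>0$, and the cut earns Bertrand revenue at least $R/(1+L_i)$ in expectation over $w$. Consequently, every BNE with $\kappa=0$ satisfies*
$$\mathbb E[R(1-\chi_i)\mathbf 1\{q_i>t\}]\le\mathbb E[R\chi_i(q_i-t)_+]\qquad\text{for all }i,t.\tag{1}$$

*Proof.* On the stated event, $\ell=\ln(\tilde p_i/P)$ lies in $[0,L_i)$. Whenever $w>\ell$, the cut is below every rival's price and below $V$. Its expected revenue is therefore at least
$$\frac{\tilde p_i}{1+L_i}\left(\int_\ell^{L_i}e^{-w}dw+e^{-L_i}\right)=\frac{P}{1+L_i}.$$

Now take $\tilde p_i=p_i$. In a BNE, the cut is unprofitable conditional on almost every signal with $L_i>0$. Otherwise the firm could use it only on the signals where it is profitable. Multiplying the conditional inequality by $(1+L_i)\mathbf 1\{L_i>0\}$ and taking expectations gives
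$$\mathbb E[R\mathbf 1\{q_i>t\}]\le\mathbb E[R\chi_i(1+L_i)\mathbf 1\{L_i>0\}].$$
When $\chi_i>0$, we have $p_i=P$ and so $L_i=(q_i-t)_+$. Rearranging gives (1). ∎

*Proof of Theorem 4.1.* Homogeneity gives $q-\gamma\le q_i\le q$. Summing (1) over firms shows that
$$f(t):=\mathbb E[R(q-t)_+]-k\,\mathbb E[R\mathbf 1\{q>t+\gamma\}]\ge0\qquad\text{for all }t.$$
Let $\lambda=\lambda^*(\gamma)$. The quantity $M=\mathbb E[Re^{\lambda q}]$ is at most $e^{\lambda\gamma}\mathbb E[V(V/\hat V_1)^\lambda]$, which is finite. Applying Tonelli's theorem to each term,
$$\int_{\mathbb R}e^{\lambda t}f(t)\,dt=\frac{M}{\lambda^2}\left(1-k\lambda e^{-\lambda\gamma}\right)=0 .$$
Thus $f=0$ almost everywhere.

If $\mathbb ER>0$, the first term of $f(t)$ tends to infinity as $t\to-\infty$, while the second is at most $k\,\mathbb EV$. This is a contradiction, so $\mathbb ER=0$. ∎

### A.2 Recommendation Schemes

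A *scheme* is defined as follows. For a parameter $\xi>0$, draw $P$ with $\Pr(P>x)=x^{-1-\xi}$ for $x\ge1$. Independently of $P$, draw a *level* $d$ with law $\nu$, together with $k$ pairs $(u^j,c^j)$ with *gaps* $u^j>0$.

Assign $n$ roles to the firms by an independent uniform permutation. The *winner* receives the signal $(P,d)$, and the $j$th *loser* receives $(Pe^{u^j},c^j)$. Firms do not observe their roles. We write firm $i$'s signal as $(y_i,c_i)$ and call $y_i$ its recommended price.

We use two conditions:

- **(C1)** The sum over $j$ of the laws of $(u^j,c^j)$ is at most the measure $e^{-\xi u}\,du\,\nu(dc)$.
- **(C2)** $\Pr(\min_ju^j\ge w\mid d)\le e^{-w}$ for all $w\ge0$.

**Lemma A.2.** *Under (C1), for almost every signal $(y,c)$ and all $x>0$,*
$$x\Pr(P\ge x\mid y,c)\le y\Pr(\text{winner}\mid y,c).\tag{2}$$
*If $V=P$, charging the recommended prices is a BNE with full extraction for every $\kappa$. If (C2) also holds, it is a BNE at $\kappa=0$ for every integrable valuation $V\ge P$.*

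*Proof.* The event that a given firm wins with signal $(y,c)$ has measure
$$\tfrac{1+\xi}{n}\,y^{-2-\xi}\,dy\,\nu(dc),\qquad y\ge1.$$
The substitution $y=Pe^u$ turns $P^{-2-\xi}dP$ into $e^{(1+\xi)u}y^{-2-\xi}dy$. By (C1), the event that the firm loses with signal $(y,c)$ and gap in $du$ has at most $e^u\,du$ times the displayed measure.

Write $\pi=\Pr(\text{winner}\mid y,c)$. For $w\ge0$,
$$\Pr(P\ge ye^{-w}\mid y,c)\le\pi\left(1+\int_0^we^u\,du\right)=\pi e^w .$$
Since $P\le y$ always, (2) follows.

If $V=P$, only the winner offers an acceptable price. The recommended price then earns $y\pi$ for every $\kappa$, and any price $x$ earns at most the left side of (2).

If $V\ge P$ and $\kappa=0$, the recommended price again earns $y\pi$. A price $x\le y$ sells only if $x\le P$, so (2) rules out downward deviations. A price $ye^w$ with $w>0$ sells only if the firm is the winner and every gap is at least $w$. By (C2), it earns at most $ye^w\cdot\pi e^{-w}=y\pi$. ∎

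**The one-level scheme.** For $0<\xi\le1/k$, put $U=-\xi^{-1}\ln(1-k\xi)$, with $U=\infty$ if $\xi=1/k$. Use a single level, and draw the gaps independently with density $e^{-\xi u}/k$ on $(0,U)$. Then (C1) holds and $P\le y_i\le e^UP$. Moreover, $U\to k$ as $\xi\to0$.

### A.3 Schemes with Little Disagreement

To reach the threshold $k/e$, we use many levels. Fix $\gamma>0$, and let $I$ be either $\mathbb R$ or $[d_0,\infty)$ with $d_0<0$. A *profile* on $I$ with rate $a>0$ is a function $\mu$ that vanishes off $I$ and satisfies:

- **(P1)** $\mu$ is positive, nondecreasing and log-concave on $I$, and constant on $[0,\infty)$.
- **(P2)** $\mu(x)e^{-ax}$ is bounded above and away from zero on $I\cap(-\infty,0]$.
- **(P3)** For some $k'>k$, we have $\int_{-\infty}^{d+\gamma}\mu\ge k'\mu(d)$ for all $d\in I$.

**Lemma A.3.** *If $\gamma>k/e$, there is a profile on some $[d_0,\infty)$. If $0<\gamma\le k/e$, there is a profile on $\mathbb R$ with any given rate $a\in(0,\lambda^*(\gamma))$.*

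*Proof.* In both cases we set $\mu(x)=\psi(\min(x,0))$ on $I$, for a function $\psi$ that is maximized at $0$. It suffices to check (P3) for $d\le0$, since for $d\ge0$ its left side increases and its right side is constant.

Suppose first that $\gamma>k/e$. For $\theta\in(0,\pi/2)$, put
$$b=\theta/\gamma,\qquad a=b\cot\theta,\qquad r=b/\sin\theta,\qquad k'=\frac{e^{a\gamma}}r=\gamma\,e^{\theta\cot\theta}\,\frac{\sin\theta}{\theta}.$$
As $\theta\to0$, we have $k'\to e\gamma>k$. Fix $\theta$ with $k'>k$, and define
$$\psi(x)=re^{ax}\sin(\theta-bx),\qquad\Psi(x)=e^{ax}\sin(2\theta-bx),\qquad d_0=\frac{2\theta-\pi}b.$$
Then $\Psi'=\psi$ and $\Psi(d_0)=0$. The function $\psi$ is positive and log-concave on $[d_0,\gamma)$, and $\psi'(0)=0$. This gives (P1), (P2), and $\mu\ge\psi$ on $[d_0,\gamma]$. For $d\in[d_0,0]$,
$$\int_{d_0}^{d+\gamma}\mu\ge\Psi(d+\gamma)=k'\psi(d)=k'\mu(d).$$

Now suppose that $\gamma\le k/e$. The function $z\mapsto e^{z\gamma}/z$ decreases on $(0,1/\gamma]$ and then increases to infinity. Hence $k'=e^{a\gamma}/a$ exceeds $k$, and there is $b>a$ with $e^{b\gamma}/b=k'$. Put
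$$\psi(x)=be^{ax}-ae^{bx}.$$
This function is maximized at $0$. On $(-\infty,0]$ it is increasing and log-concave, with $\psi(x)e^{-ax}\in[b-a,b]$. Finally, $\mu\ge\psi$ everywhere and $\int_{-\infty}^{d+\gamma}\psi=k'\psi(d)$. ∎

**Lemma A.4.** *Let $\mu$ be a profile. For every sufficiently large $D$, there is a scheme satisfying (C1) and (C2) in which $\nu$ has density proportional to $\mu$ on $J=I\cap(-\infty,D]$ and*
$$Pe^d\le y_ie^{c_i}\le Pe^{d+\gamma}\qquad\text{for all }i.\tag{3}$$

*Proof.* Condition (C1) limits the supply of loser pairs $(u,c)$. We allocate this supply among the winner levels $d$. Most pairs go to level $d=c+u-\gamma$, which uses all the permitted disagreement. Some pairs with small gaps stay at level $d=c$, to deter price increases.

*Step 1: Constants.* By (P1) and (P2), the quantities
$$K=\sup_{d\in I}\frac{\mu(d+\gamma)}{\mu(d)},\qquad K_D=\sup_{d\in J}\frac1{\mu(d)}\int_0^\infty u\,\mu(d+\gamma-u)\,du$$
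are finite. Choose $\eta\in(0,\gamma)$ with $k'-\eta K>k$. Take any $D>\gamma$ large enough that $\tau=\gamma/(D-\gamma)$ satisfies
$$1-\tau\ge e^{-\eta/2},\qquad(1-\tau)(k'-\eta K)>k .$$
Then choose $\xi\in(0,1/2]$ with $(1-\tau)(k'-\eta K-\xi K_D)>k$.

*Step 2: The allocation.* Let $\phi$ equal $1$ on $(-\infty,\gamma]$, equal $0$ on $[D,\infty)$, and be linear in between. Define
$$h(u,c)=\begin{cases}0,&0<u\le\eta,\\ \phi(c),&\eta<u\le\gamma,\\ 1,&u>\gamma.\end{cases}$$
For $d\in J$, let $N_d$ be the measure on pairs $(u,c)$ that is the sum of two parts:

- on the line $c=d$, the measure $e^{-\xi u}(1-h(u,c))\mu(c)\,du$;
- on the line $c=d+\gamma-u$, the measure $e^{-\xi u}h(u,c)\mu(c)\,du$.

Both parts are carried by $c\in J$. The first is carried by $u\le\gamma$, so $u+c\in[d,d+\gamma]$ in both parts. For fixed $u$, each line makes $c$ a translate of $d$. Integrating over $d\in J$ therefore gives
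$$\int_JN_d\,\mathrm dd\le e^{-\xi u}\,du\,\mu(c)\,dc\qquad\text{as measures on }(0,\infty)\times J.\tag{4}$$

Let $g_d$ be the density of the $u$-marginal of $N_d/\mu(d)$. We claim that
$$\begin{aligned}
g_d(u)&=e^{-\xi u}&&\text{for }u\le\eta,\\
g_d(u)&\ge(1-\tau)\,e^{-\xi u}\,\mu(d+\gamma-u)/\mu(d)&&\text{for }\eta<u\le\gamma,\\
g_d(u)&=e^{-\xi u}\,\mu(d+\gamma-u)/\mu(d)&&\text{for }u>\gamma .
\end{aligned}\tag{5}$$
Only the middle line needs an argument. If $d\le0$, then $\phi(d)=\phi(d+\gamma-u)=1$. If $d\ge0$, then $\mu(d+\gamma-u)=\mu(d)$ and $1-\phi(d)+\phi(d+\gamma-u)\ge1-\tau$. The bound holds in both cases.

*Step 3: Each level receives $k$ losers.* By (5), (P3) and the inequality $e^{-\xi u}\ge1-\xi u$,
$$\int_0^\infty g_d\ge\frac{1-\tau}{\mu(d)}\int_\eta^\infty e^{-\xi u}\mu(d+\gamma-u)\,du\ge(1-\tau)(k'-\eta K-\xi K_D)>k .$$
For $j=0,\dots,k$, let $t_j$ be the least $t\ge0$ with $\int_0^tg_d=j$. The restriction of $N_d/\mu(d)$ to $t_{j-1}<u\le t_j$ is a probability measure. Given $d$, draw $(u^j,c^j)$ from it, independently over $j$. Then (4) gives (C1), and $u^j+c^j\in[d,d+\gamma]$ gives (3).

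*Step 4: The first loser is close enough.* By (5), the monotonicity of $\mu$ and Step 1, we have $g_d(u)\ge e^{-u}$ on $(0,\gamma]$. For $u>\gamma$, the function $e^ug_d(u)$ is log-concave, and its formula in (5) equals $e^{(1-\xi)\gamma}>1$ at $u=\gamma$. Hence $g_d(u)-e^{-u}$ is nonnegative up to some point and nonpositive afterward.

It follows that $w\mapsto\int_0^w(g_d(u)-e^{-u})\,du$ first increases and then decreases. It starts at $0$, and its limit exceeds $k-1\ge0$. It is therefore nonnegative everywhere, and
$$\Pr(u^1\ge w\mid d)=\left(1-\int_0^wg_d\right)_+\le e^{-w}.$$
This proves (C2). ∎

### A.4 Proof of Theorem 4.2

In each case we take $V=P$, so Lemma A.2 gives the required equilibrium.

If $\gamma=0$, use the one-level scheme with $\xi=1/k$ and set $\hat V_i=1$. Then $\mathbb E[V^{1+\lambda}]<\infty$ for all $\lambda<1/k=\lambda^*(0)$.

If $0<\gamma\le k/e$, apply Lemma A.4 to a profile on $\mathbb R$ with rate $a\in(\lambda,\lambda^*(\gamma))$. Set $\hat V_i=y_ie^{c_i}$. By (3), the predictions are $\gamma$-homogeneous. By (3) and (P2),
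$$\mathbb E[V(V/\hat V_1)^\lambda]\le\mathbb EP\cdot\mathbb E[e^{-\lambda d}]<\infty .$$

If $\gamma>k/e$, use a profile on $[d_0,\infty)$ and set $\hat V_i=y_ie^{c_i-d_0}$. By (3),
$$\ln(\hat V_i/V)=d-d_0+\zeta_i,\qquad\zeta_i\in[0,\gamma].$$
The predictions are thus $\gamma$-homogeneous and $\beta$-accurate with $\beta=D-d_0+\gamma$. Since $\mu$ is constant on $[0,D]$, the variance of $d$ tends to infinity with $D$. The $\zeta_i$ stay bounded, so the correlation between any two log errors tends to $1$. ∎

### A.5 Proofs of Theorem 4.3 and Corollary 4.4

Part (a) follows from Theorem 4.1. For (c), use the one-level scheme with $\xi$ small enough that $U\le\gamma$. Set $V=P$ and $\hat V_i=y_i$, and apply Lemma A.2.

For the example in (b), apply Lemma A.4 to a profile on $[d_0,\infty)$. Set
$$V=Pe^{d-d_0},\qquad\hat V_i=y_ie^{c_i-d_0}.$$
The predictions are $\gamma$-accurate by (3). Lemma A.2 gives a BNE with $\Pi=\mathbb EP/\mathbb EV\ge e^{-(D-d_0)}>0$.

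For the bound in (b), take any BNE and put $\delta=\ln(V/P)\ge0$ on $A$. Accuracy gives $-\delta-\gamma\le q_i\le0$. For $s\ge0$, summing (1) at $t=-s-\gamma$ yields
$$k\,\mathbb E[R\mathbf 1\{\delta<s\}]\le(s+\gamma)\,\mathbb ER .$$
Therefore
$$\begin{aligned}
\mathbb EV\ge\mathbb E[Re^\delta]&=\mathbb ER+\int_0^\infty e^s\,\mathbb E[R\mathbf 1\{\delta\ge s\}]\,ds\\
&\ge\mathbb ER\left(1+\int_0^{k-\gamma}e^s\,\frac{k-\gamma-s}{k}\,ds\right)=\mathbb ER\cdot\frac{\gamma+e^{k-\gamma}-1}{k}.
\end{aligned}$$
The last factor exceeds $1$ because $e^{k-\gamma}-1>k-\gamma$.

The first claim of Corollary 4.4 is Theorem 4.1 with $\hat V_i=1$ and $\gamma=0$. For the second, the one-level scheme with $\xi=\alpha-1$ gives full extraction. Pricing at zero is also a BNE. Adding an independent public lottery between the two equilibria to the signals gives every share in $[0,1]$. ∎

### A.6 Proof of Theorem 5.1

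*The bound.* Normalize $\mathbb EV=1$. At any price profile, a firm's revenue differs from its Bertrand revenue by at most $\kappa V$. An $\varepsilon$-equilibrium is therefore an $\varepsilon'$-equilibrium of the Bertrand game, where $\varepsilon'=\varepsilon+2\kappa$. With $R'=R\mathbf 1_{B^c}$, we also have $\Pi\le\mathbb ER'+\varepsilon+\kappa$.

Fix $t<0$ and take $\tilde p_i=\min(p_i,\hat V_i)$, so that $L_i\le|t|$. Let firm $i$ use the cut with probability $\mathbf 1\{L_i>0\}(1+L_i)/(1+|t|)$, and otherwise keep its price. On $A\setminus B$ we have $P\le\tilde p_i$, with equality when $\chi_i>0$. By the first claim of Lemma A.1, the gain from this deviation is at least
$$\frac{\mathbb E[R'(1-\chi_i)\mathbf 1\{q_i>t\}]-\mathbb E[R'\chi_i(q_i-t)_+]}{1+|t|}-\mathbb E[V\chi_i\mathbf 1_B].$$
Each gain is at most $\varepsilon'$. Summing over firms gives
$$k\,\mathbb E[R'\mathbf 1\{q>t+\gamma\}]\le\mathbb E[R'(q-t)_+]+(1+|t|)(n\varepsilon'+\varepsilon).$$
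Multiply by $e^{\lambda t}$ and integrate over $t<0$. Since $q\le0$ on $A\setminus B$,
$$(k\lambda e^{-\lambda\gamma}-1)\,\mathbb E[R'e^{\lambda q}]\le(1+\lambda)(n\varepsilon'+\varepsilon).$$
The coefficient on the left is positive, because $e^{z\gamma}/z$ is strictly decreasing on $[\lambda^*(\gamma),e/k]$.

On $A\setminus B$, we have $e^q\ge e^{-\beta}P/V$. Jensen's inequality for the probability measure $V\,d\Pr$ now gives
$$(\mathbb ER')^{1+\lambda}\le\mathbb E[V(R'/V)^{1+\lambda}]\le\frac{e^{\lambda\beta}(1+\lambda)\,2n}{k\lambda e^{-\lambda\gamma}-1}\,(\kappa+\varepsilon).$$
This proves the bound when $\kappa+\varepsilon\le1$. Otherwise it follows from $\Pi\le1$.

*Optimality.* Apply Lemma A.4 to a profile on $\mathbb R$ with rate $a$, and fix the resulting scheme. For large $X$, set
$$V=Pe^{(d+X)_+},\qquad\hat V_i=y_ie^{c_i+X},\qquad B=\{d<-X\}.$$
By (3), the predictions are $\gamma$-accurate outside $B$. By Lemma A.2, the recommended prices form a BNE at $\kappa=0$, with profit $\mathbb EP$.

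As $X\to\infty$, we have $\mathbb EV=\Theta(e^X)$, and (P2) gives $\mathbb E[V\mathbf 1_B]=\Theta(e^{-aX})$. Thus $\Pi=\Theta(e^{-X})$ and $\varepsilon=\Theta(e^{-(1+a)X})$. ∎

### A.7 Proof of Theorem 5.2

Start with the $\beta$-accurate market of Appendix A.4 for $\gamma>k/e$. If $\gamma>k$, use the market of Theorem 4.3(c) with $\beta=\gamma$ instead. In either case $V=P$, inequality (2) holds, and $V\le y_i\le e^\beta V$.

For large $T$, put
$$\omega=\Pr(V>Te^{-\beta}),\qquad W=2nT/\kappa .$$
Restrict the market to $\{V\le T\}$ and add an atom of mass $\omega$ at valuation $W$. We work with this unnormalized measure, since normalization affects neither incentives nor shares.

At the atom, every firm receives a new signal, *top*, with prediction $W$. Elsewhere, a firm receives *top* in place of its old signal whenever $y_i>T$. Firms with old signals charge $y_i$. Firms with the signal *top* independently use Varian's (1980) price distribution $H$, defined by
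$$x\left[\frac\kappa n+(1-\kappa)(1-H(x))^k\right]=\frac{\kappa W}n=2T\qquad\text{for }\ \frac{2T}{\kappa/n+1-\kappa}\le x\le W.$$
This distribution has no atoms, and all its prices are at least $2T$.

*Old signals.* An old signal has $V\le y_i\le T$, so its posterior over $V$ and the firm's role is unchanged. When the firm is the winner, all rivals still price above $V$. By (2), charging $y_i$ remains optimal.

*The signal top.* Outside the atom, this signal implies $Te^{-\beta}<V\le T$, an event of mass at most $\omega$. A price $x\le T$ therefore earns at most $2\omega T$. A price $x>T$ sells only at the atom. It earns at most $2\omega T$, with equality on the support of $H$. The profile is thus a BNE.

*Regularity and profit.* Predictions outside $B=\{Te^{-\beta}<V\le T\}$ are either unchanged or exact. Every consumer with $V\le T$ still pays $V$. Since the original market has finite mean, both $\mathbb E[V\mathbf 1_B]$ and the value of the atom,
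$$\omega W=\frac{2n}\kappa\,T\Pr(V>Te^{-\beta}),$$
tend to zero as $T\to\infty$. Meanwhile $\mathbb E[V\mathbf 1\{V\le T\}]$ tends to the original mean. For sufficiently large $T$, the new market is $(\gamma,\beta,\varepsilon)$-regular and $\Pi\ge1-\varepsilon$. ∎
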